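# Supervisors of Least Nonspecificity for Simulation-Equivalence Control of Max-Min Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that enforces fuzzy simulation equivalence is itself a fuzzy automaton, so its current state may be spread over many crisp states. In this paper, we ask how concentrated that state can be kept. We consider finite max-min systems with rational degrees, a common event set and fully observed events. First, we show that the existence of a deterministic supervisor, whose state has at most one nonzero entry, is decidable in polynomial time. Then we fix any nonincreasing, eventually constant sequence of rational upper bounds on the second largest entry, the third largest entry, and so on. The existence problem is polynomial if these bounds are all 0 or all 1, and EXPTIME-complete in every other case. Moreover, we measure the spread by the nonspecificity of the least such bounds. For an achievable specification with $n$ states, its minimum is at most $\log_2(n+1)$, and an optimal supervisor can be constructed in exponential time. Although the value 0 is recognized in polynomial time, it is EXPTIME-hard to distinguish an arbitrarily small constant from $\Omega(\log n)$. The hardness results hold even when all events are controllable.

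## I. Introduction

Discrete event systems (DESs) change their states in response to events, and their supervisory control goes back to Ramadge and Wonham [1]. To model vague states and transitions, Lin and Ying [2] introduced fuzzy discrete event systems (FDESs). Qiu [3] and Cao and Ying [4] developed their control for fuzzy language equivalence. In those works a supervisor is a feedback map: the observed string determines the degree to which each event is enabled.

Language equivalence ignores branching behavior. Kumar and Zhou [5] therefore studied the control of DESs for simulation equivalence, and Deng and Qiu [6] established the corresponding theory for FDESs. Given a plant $G$ and a specification $R$, they constructed an automaton $R^+$ that is a supervisor whenever any supervisor exists.

However, $R^+$ is generally not a feedback map. After a string has been observed, it may occupy many crisp states, each to some degree and each with its own control action. Part of this ambiguity may be needed to produce the branching of $R$, and part may be unnecessary because the plant already branches. This leads to the question of the present paper: *how fuzzy must the state of the supervisor be?*

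The closest earlier work concerns the crisp case with no ambiguity at all. Kumar and Zhou gave a condition for the existence of a deterministic supervisor, with an exponential verification [5], [7]. Other studies of branching-time control concern one-sided simulation, bisimulation or maximal permissiveness (for instance, [8], [9]). In automata theory, token games decide whether the nondeterminism of a given automaton can be resolved on the fly [10], [11], and Boker and Lehtinen [12] extended them to quantitative automata. Kuperberg and Majumdar [13] asked whether tracking $k$ states of a given automaton suffices. Their problem is EXPTIME-complete when $k$ is part of the input, but polynomial for every fixed $k$. In our problem the automaton has to be synthesized, and two states already cause intractability. We know of no previous study of bounds on the fuzzy states of a supervisor.

Our results, for the max-min model of [6], are the following.

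1. In Section III-A, we show that exchanging two quantifiers in the controllability condition of [6] characterizes the existence of a deterministic supervisor. This gives a polynomial test, which improves on the exponential one even for crisp systems. The proof adapts the token-game argument of [10]–[12].
2. In Section III-B, we decide arbitrary eventually constant bounds on the sorted entries of the supervisor's state in exponential time. We also construct a supervisor of least nonspecificity, in the sense of Higashi and Klir [14].
3. In Section IV, we show that the least nonspecificity is EXPTIME-hard to approximate, with a gap that is optimal up to a constant factor. We then classify all fixed bounds: except for the deterministic and the unrestricted case, each gives an EXPTIME-complete problem.

Since P differs from EXPTIME, the results in the third item exclude polynomial algorithms unconditionally. Section II contains the definitions, and Section V concludes the paper. Two proofs are placed in the appendices.

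## II. Fuzzy Discrete Event Systems and Their Supervisors

### A. Fuzzy Simulation-Equivalence Control

We recall the model of [6], omitting its tildes. The symbols $\wedge$ and $\odot$ denote the minimum and the max-min matrix product. An empty maximum is 0. In algorithmic statements, degrees are rationals written in binary.

**Definition 1.** A *fuzzy automaton* $A$ over a finite event set $\Sigma$ has a finite nonempty set $X$ of crisp states, an initial vector $x_0\in[0,1]^X$, a marking vector $x_m\in[0,1]^X$, and a matrix $\sigma_A\in[0,1]^{X\times X}$ for each $\sigma\in\Sigma$. Its *fuzzy state* after a string $s$, written $x_0\odot s$, is the product of $x_0$ with the matrices of the events of $s$. It is *crisp* if all its degrees are 0 or 1.

The parallel composition $A\|B$ has pairs of states as its states. Each of its degrees is the minimum of the two corresponding degrees, and we write $\otimes$ for this operation on vectors and matrices. The disjoint union is $A+B$. For crisp $A$, the automaton $\varepsilon A$ is obtained by multiplying the initial vector by $\varepsilon$.

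**Definition 2.** We write $A_1\subseteq A_2$ if there is a *fuzzy simulation*, that is, a map $\phi:X_1\times X_2\to[0,1]$ such that

$$\forall p\ \exists q:\quad x_{01}(p)\le x_{02}(q)\wedge\phi(p,q),\tag{1a}$$

$$\forall p,q:\quad \phi(p,q)\wedge x_{m1}(p)\le x_{m2}(q),\tag{1b}$$

$$\forall p,q,\sigma,p'\ \exists q':\quad \phi(p,q)\wedge\sigma_{A_1}(p,p')\le\sigma_{A_2}(q,q')\wedge\phi(p',q').\tag{1c}$$

We write $A_1\sim A_2$ if $A_1\subseteq A_2$ and $A_2\subseteq A_1$.

An *instance* consists of a plant $G$, a specification $R$, and degrees of uncontrollability $u:\Sigma\to[0,1]$. The state set and vectors of $G$ are $X,x_0,x_m$, those of $R$ are $Q,q_0,q_m$, and those of a supervisor $S$ are $Y,y_0,y_m$. We put $n=|Q|$. The set $D$ consists of 0, 1 and all degrees occurring in the instance.

A supervisor $S$ is *compatible* if every row of every $\sigma_S$ has an entry at least $u(\sigma)$. It is a *solution* if it is compatible and $G\|S\sim R$.

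The automaton $R^+$ extends $R$ by a state $q^+$ with initial and marking degree 0. For each $\sigma$, it has a transition of degree $u(\sigma)$ to $q^+$ from $q^+$ itself and from every state whose row in $\sigma_R$ has no entry at least $u(\sigma)$. We write $T=R^+$, with state set $Q^+$ and vectors $t_0,t_m$.

**Proposition 1** (Deng and Qiu [6]).

1. The relation $\subseteq$ is a preorder, and $A\subseteq B\|C$ if and only if $A\subseteq B$ and $A\subseteq C$.
2. $T$ is compatible, $R\subseteq T$, and $T\subseteq S$ for every compatible $S$ with $R\subseteq S$.
3. A solution exists if and only if $R\subseteq G$ and $G\|T\subseteq R$. In that case $T$ is a solution.

Thus, when $R\subseteq G$, a compatible $S$ is a solution if and only if $G\|S\subseteq R$ and $R\subseteq S$. The last condition may be replaced by $T\subseteq S$.

**Remark 1.** It follows directly from the definitions that $A+B$ is a least upper bound for $\subseteq$ and that $\|$ distributes over $+$. Moreover, a nondecreasing map of $[0,1]$ into itself commutes with maxima and minima. Applying it to all degrees therefore preserves $\|$ and simulations. We use two such maps: rounding down to $D$, and the indicator of $[\lambda,1]$, which gives the crisp *cut* $A^\lambda$. For crisp automata, $\subseteq$ is ordinary simulation, and $p\preceq q$ means that state $q$ simulates state $p$.

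### B. Envelope and Nonspecificity

**Definition 3.** Let $e_j(S)$ be the maximum, over all strings $s$, of the $j$th largest entry of $y_0\odot s$, with $e_j(S)=0$ for $j>|Y|$. The sequence $e(S)$ is the *envelope* of $S$. The number of its nonzero terms is the *width* of $S$. We call $S$ *deterministic* if $e_2(S)=0$. The *nonspecificity* of $S$ is

$$U(S)=\sum_{j\ge2}e_j(S)\log_2\frac{j}{j-1}.\tag{2}$$

For $\lambda>0$, let $w_\lambda(S)$ be the largest number of entries at least $\lambda$ in a reachable fuzzy state. Then $e_j(S)\ge\lambda$ if and only if $w_\lambda(S)\ge j$, and hence

$$U(S)=\int_0^1\log_2\max\{1,w_\lambda(S)\}\,d\lambda .$$

This is the $U$-uncertainty of [14], applied to the envelope without normalization. It vanishes exactly for deterministic supervisors, which are the finite-memory feedback maps. Also $U(R^+)\le\log_2(n+1)$.

**Definition 4.** A *bound* is an eventually constant rational sequence $1=\theta_1\ge\theta_2\ge\cdots\ge0$, given by listing its terms until they become constant. The problem $\mathrm{Control}(\theta)$ asks whether an instance has a solution $S$ with $e_j(S)\le\theta_j$ for all $j$.

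**Example 1.** Let $u=0$ and $0<\varepsilon\le1$. Let $R$ have states $1,2,3,4$, all marked with degree 1, and initial vector $[1\ 0\ 0\ 0]$. Its nonzero transition degrees are

$$a_R(1,2)=1,\qquad a_R(1,3)=\varepsilon,\qquad b_R(2,4)=c_R(3,4)=1.$$

If $G=R$, the one-state supervisor with all degrees 1 is a deterministic solution. Now let $G$ be that one-state automaton, so that the solutions are the automata $S\sim R$. After $a$, the cut $S^\varepsilon$ must reach a state enabling $b$ and a state enabling $c$. These differ, because no state of $R$ enables both. Hence $U(S)\ge\varepsilon$, with equality for $S=R$. The least nonspecificity thus depends on the plant as well as on the specification.

## III. Synthesis of Supervisors with Bounded Envelopes

In this section, we first treat deterministic supervisors and then arbitrary bounds.

### A. Deterministic Supervisors

**Definition 5.** A *uniform simulation* is a map $\psi:X\times Q^+\times Q\to[0,1]$ such that

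$$\forall x\ \exists q\ \forall p:\quad x_0(x)\wedge t_0(p)\le q_0(q)\wedge\psi(x,p,q),\tag{3a}$$

and, for all $(x,p,q)$,

$$\psi(x,p,q)\wedge x_m(x)\wedge t_m(p)\le q_m(q),\tag{3b}$$

$$\forall\sigma,x'\ \exists q'\ \forall p':\quad \psi(x,p,q)\wedge\sigma_G(x,x')\wedge\sigma_T(p,p')\le\sigma_R(q,q')\wedge\psi(x',p',q').\tag{3c}$$

These are the conditions for $G\|R^+\subseteq R$, except that $R$ must choose its move before seeing the move of $R^+$.

**Algorithm 1.** Start with $\psi\equiv1$. While (3b) or (3c) fails at some triple, lower $\psi$ at that triple to the next smaller element of $D$. At the end, accept if (3a) holds.

**Theorem 1.** *An instance has a deterministic solution if and only if $R\subseteq G$ and a uniform simulation exists. This is decidable in polynomial time.*

*Proof.* For necessity, let $S$ be a deterministic solution. Then $R\subseteq G$, and there are simulations $\phi$ for $T\subseteq S$ and $\chi$ for $G\|S\subseteq R$. Call $y$ *active* if it has positive degree in some reachable fuzzy state. The vector $y_0$ and each row of an active state have at most one nonzero entry, which is at an active state. Put

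$$\psi(x,p,q)=\max_{y\text{ active}}\ \phi(p,y)\wedge\chi(x,y,q).$$

Condition (3b) follows from (1b) for $\phi$ and $\chi$. For (3c), we may assume $\psi(x,p,q)>0$. Let $y$ attain the maximum. If its $\sigma$-row is zero, then the left side of (3c) vanishes by (1c) for $\phi$. Otherwise let $y'$ be its unique successor. Then, for every $p'$,

$$\phi(p,y)\wedge\sigma_T(p,p')\le\sigma_S(y,y')\wedge\phi(p',y').$$

Choose $q'$ such that

$$\chi(x,y,q)\wedge\sigma_G(x,x')\wedge\sigma_S(y,y')\le\sigma_R(q,q')\wedge\chi(x',y',q').$$

This choice is independent of $p'$, and the two inequalities give (3c). The same argument with the initial vectors and (1a) gives (3a).

For sufficiency, let $\psi$ be a uniform simulation, and write $|t|$ for the largest entry of a vector $t$. The crisp states of $S$ are the finitely many vectors $t=t_0\odot s$. The state $t_0$ has initial degree $|t_0|$, and the others have initial degree 0. The state $t$ has marking degree $\max_p t(p)\wedge t_m(p)$. Its only $\sigma$-transition leads to $t'=t\odot\sigma$ and has degree $\max\{|t'|,u(\sigma)\}$. Then $S$ is deterministic and compatible, and $(p,t)\mapsto t(p)$ shows $T\subseteq S$. It remains to prove $G\|S\subseteq R$.

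For a state $a$ of an automaton $A$, define functions of strings by

$$\Lambda^A_a(\sigma s)=\max_{a'}\ \sigma_A(a,a')\wedge\Lambda^A_{a'}(s).$$

There are two versions. On the empty string, the *generated* version equals 1, and the *marked* version equals the marking degree of $a$. Statements about $\Lambda$ refer to both. For a vector $t$, put $\Lambda^T_t(s)=\max_p t(p)\wedge\Lambda^T_p(s)$. Induction on $s$ with (3b) and (3c) gives

$$\psi(x,p,q)\wedge\Lambda^G_x(s)\wedge\Lambda^T_p(s)\le\Lambda^R_q(s).\tag{4}$$

Let $\chi(x,t,q)$ be the largest $\lambda$ satisfying

$$\lambda\le|t|,\qquad\lambda\le\psi(x,q,q),\qquad\lambda\wedge\Lambda^G_x(s)\wedge\Lambda^T_t(s)\le\Lambda^R_q(s)\ \text{ for all }s.\tag{5}$$

We check that $\chi$ is a simulation.

1. Given $x$, choose $q$ by (3a), and put $\lambda=x_0(x)\wedge|t_0|$. Taking $p$ with $t_0(p)=|t_0|$ gives $\lambda\le q_0(q)=t_0(q)$. Taking $p=q$ then gives $\lambda\le\psi(x,q,q)$. Also $\lambda\wedge t_0(p)\le\psi(x,p,q)$ for all $p$, so (4) gives the last condition of (5). Hence (1a) holds.

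2. Condition (1b) is the marked version of the last condition of (5) for the empty string.

3. Let $t'=t\odot\sigma$ and $\lambda=\chi(x,t,q)\wedge\sigma_G(x,x')\wedge\sigma_S(t,t')$. Since $T$ is compatible, $|t'|\ge|t|\wedge u(\sigma)$. Together with $\lambda\le|t|$, this gives $\lambda\le|t'|$. Choose $q'$ by (3c) at the triple $(x,q,q)$. For any $s$, put
$$\mu=\lambda\wedge\Lambda^G_{x'}(s)\wedge\Lambda^T_{t'}(s).$$
By (5), $\mu\le\Lambda^R_q(\sigma s)$. So some $p'\in Q$ satisfies
$$\mu\le\sigma_R(q,p')\wedge\Lambda^R_{p'}(s)\le\sigma_T(q,p')\wedge\Lambda^T_{p'}(s).$$
Now (3c) gives $\mu\le\sigma_R(q,q')\wedge\psi(x',p',q')$, and (4) gives $\mu\le\Lambda^R_{q'}(s)$. For the empty string and the generated version we have $\mu=\lambda$, so $\lambda\le\sigma_R(q,q')$. Finally, (3c) with $p'=q'$ gives $\lambda\le\psi(x',q',q')$. Thus $\lambda\le\chi(x',t',q')$, and (1c) holds.

For the complexity, Remark 1 allows us to consider only $D$-valued maps. Let $\psi'$ be such a map satisfying (3b) and (3c). If $\psi'\le\psi$ and the two agree at a triple, then $\psi$ satisfies both conditions there. Hence $\psi'\le\psi$ throughout Algorithm 1. Since (3a) is monotone in $\psi$, the algorithm is correct. It makes at most $|D||X|n(n+1)$ changes, each found in polynomial time. The same iteration with (1a)–(1c) decides $\subseteq$ in polynomial time (see also [15]). ∎

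**Remark 2.** Using $\psi$ on the diagonal triples $(x,q,q)$ is the copycat argument for token games [12], here carried out alongside the plant. The test is polynomial, but the supervisor built in the proof may have exponentially many states.

### B. Arbitrary Bounds

A bound with a positive tail does not limit the width. The following lemma shows that polynomial width nevertheless suffices.

**Lemma 1.** *For every solution $S$ there is a $D$-valued solution $S'$ with $e(S')\le e(S)$ and width at most $K=|D|(n+1)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Given an instance and a bound $\theta$, one can decide in exponential time whether there is a solution with $e(S)\le\theta$, and construct one if so. If the instance has a solution, then $U$ attains its minimum over all solutions, and a minimizer can be constructed in exponential time.*

*Proof.* We may assume $R\subseteq G$. A *snapshot* consists of a set $I\subseteq\{1,\dots,K\}$, vectors $y\in(D\setminus\{0\})^I$ and $z\in D^I$, and matrices $\phi\in D^{Q\times I}$ and $\chi\in D^{(X\times I)\times Q}$. We require that the $j$th largest entry of $y$ be at most $\theta_j$ for each $j$, and that

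$$q_m\odot\phi\le z,\qquad(x_m\otimes z)\odot\chi\le q_m.$$

The snapshot is *initial* if $q_0\le y\odot\phi^{\mathsf T}$ and $x_0\otimes y\le q_0\odot\chi^{\mathsf T}$. A *$\sigma$-step* to another snapshot, whose components carry primes, is a matrix $M\in D^{I\times I'}$ with all row maxima at least $u(\sigma)$ such that

$$y\odot M=y',\qquad\phi^{\mathsf T}\odot\sigma_R\le M\odot\phi'^{\mathsf T},\qquad\chi^{\mathsf T}\odot(\sigma_G\otimes M)\le\sigma_R\odot\chi'^{\mathsf T}.$$

Repeatedly delete each snapshot that, for some $\sigma$, has no $\sigma$-step to a remaining snapshot. There are exponentially many snapshots and matrices, so this takes exponential time. We claim that the required solution exists if and only if an initial snapshot remains.

For necessity, take a solution as in Lemma 1, with $D$-valued simulations for $R\subseteq S$ and $G\|S\subseteq R$. For each string $s$, restrict $y_0\odot s$, the marking vector and both simulations to the support of $y_0\odot s$, and number that support. This gives a snapshot. Every positive $\sigma$-transition from this support ends in the support of $y_0\odot s\sigma$, so the restriction of $\sigma_S$ is a $\sigma$-step. Hence none of these snapshots is deleted, and the one for the empty string is initial.

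For sufficiency, fix a step for each remaining snapshot and each event. Let the states of $S$ be the pairs consisting of a remaining snapshot and an element of its set $I$. The fixed steps give the transitions, the vectors $z$ give the marking, and the vector $y$ of an initial snapshot gives the initial degrees. (If there are no such pairs, take one state with initial degree 0 and all loops of degree 1.) The displayed inequalities are precisely (1a)–(1c) for $R\subseteq S$ and $G\|S\subseteq R$. The supervisor is compatible, and each reachable fuzzy state is the vector $y$ of a snapshot.

By Lemma 1, to minimize $U$ it suffices to test all bounds $(1,\theta_2,\dots,\theta_K,0,\dots)$ with terms in $D$ and select a feasible one with the least sum (2). Two sums are compared by clearing denominators and exponentiating, which produces rationals with at most exponentially many bits. ∎

## IV. Complexity of Bounding the Envelope

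In this section, we show that Theorem 1 does not survive any nontrivial relaxation of determinism by a bound.

Our reductions start from *countdown games*. Such a game is a finite graph whose edges have positive integer labels in binary, together with an initial configuration $(v_0,c_0)$, $c_0>0$. At $(v,c)$, Player 1 chooses a label $\delta\le c$ of an edge leaving $v$. Player 2 chooses such an edge $(v,\delta,v')$, and play continues at $(v',c-\delta)$. Player 1 wins if the counter reaches 0, and Player 2 wins otherwise. Deciding the winner is EXPTIME-complete [16].

We may assume that Player 2 always chooses between two, possibly equal, successors. Indeed, let $L\ge2$ bound the number of vertices, and multiply $c_0$ by $L$. Replace each choice after $\delta$ by $L$ successive binary choices, the first labeled $\delta L-L+1$ and the others labeled 1. This preserves legal moves and the winner. We fix $m$ to be the largest bit length of a number in the resulting game.

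### A. Query Games

**Definition 6.** A *query system* has an integer $d\ge2$, a finite nonempty set $H$ of *questions*, and two crisp automata.

The first is deterministic. Its states are called *phases*, its initial phase is $f_0$, and $f\sigma$ denotes the successor of $f$. A *query phase* enables exactly the events $(h,b)\in H\times\mathbb Z_d$. The other phases enable only events from a disjoint set $\Sigma_0$. One of them, called *lose*, enables nothing.

The states of the second automaton are called *tokens*. Each belongs to a phase, and the initial tokens belong to $f_0$. Every $\sigma$-successor of a token of $f$ belongs to $f\sigma$. For a set $P$ of tokens, $P\sigma$ is the set of their $\sigma$-successors.

The *$k$-game* is played by Adam and Eve on pairs $(f,P)$, starting from $f_0$ and the set of initial tokens.

- Outside query phases, Adam chooses an event $\sigma$ enabled at $f$, and play moves to $(f\sigma,P\sigma)$.
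- At a query phase, Eve divides $P$ into $k$ possibly empty parts and gives each an *answer map* $H\to\mathbb Z_d$. Adam chooses a part $P'$, with map $z$, and a question $h$. Play moves to $(f\sigma,P'\sigma)$ for $\sigma=(h,z(h))$.

Adam wins if play reaches $(\mathit{lose},P)$ with $P\ne\emptyset$. Otherwise Eve wins.

We turn a query system into three crisp automata, using a new event "?".

- $A$ is the token automaton, modified at query phases. A token $t$ of such a phase has the single transition $t\xrightarrow{?}t^?$, and the new state $t^?$ takes over its former transitions.
- $C$ has an initial state $*$ and the states $h\in H$. Its transitions are $*\xrightarrow{\sigma}*$ for $\sigma\in\Sigma_0$, and $*\xrightarrow{?}h\xrightarrow{(h,b)}*$ for all $h,b$.
- $B$ is the phase automaton, modified at query phases. Such a phase has transitions $f\xrightarrow{?}(f,a)$ for all $a\in\mathbb Z_d$. The event $\sigma=(h,b)$ leads from $(f,a)$ to $f\sigma$ if $b=a$, and otherwise to a state $\top$ with loops on all events.

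All states are marked, except *lose* in $B$. The state $\top$ makes it useless to disobey an answer, as in defender's forcing [17]. For $0<\varepsilon\le1$, define

$$G=A+\varepsilon C,\qquad R=A+\varepsilon(C\|B),\qquad u=0.\tag{6}$$

Since $R\subseteq G$, this instance always has the solution $R$.

**Lemma 2.**

1. *If Eve wins the 1-game, then (6) has a solution with $e_2\le\varepsilon$ and $e_{d+2}=0$.*
2. *If $C\|A\subseteq B$ and Adam wins the $k$-game, then every $S$ with $A\subseteq S$ and $G\|S\subseteq R$ has $e_{k+1}(S)=1$. In particular, every solution does.*

*Proof.* 1) At each query position $(f,P)$ fix an answer map $z_{f,P}$, chosen to be a winning move if Eve wins from that position. The states of $S$ are the positions $(f,P)$, the triples $(f,P,j)$ with $f$ a query phase and $j\in\mathbb Z_d$, and $\top$. The initial position is the initial state, and all states except the positions $(\mathit{lose},P)$ are marked. The transitions are as follows:

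- $(f,P)\xrightarrow{\sigma}(f\sigma,P\sigma)$ outside query phases;
- $(f,P)\xrightarrow{?}(f,P,j)$ at query phases, for every $j$;
- for $\sigma=(h,b)$, from $(f,P,j)$ to $(f\sigma,P\sigma)$ if $b=z_{f,P}(h)+j$, and to $\top$ otherwise;
- loops at $\top$ on all events.

The transitions into $(f,P,j)$ with $j\ne0$ have degree $\varepsilon$. All other nonzero degrees are 1.

By induction, the states reached by one string lie in $\{(f,P),\top\}$ or in $\{(f,P,j):j\in\mathbb Z_d\}\cup\{\top\}$, for a single $(f,P)$. Hence $e_{d+2}=0$. Deleting the states with $j\neq0$ leaves a deterministic automaton $S_0$, so $e_2\le\varepsilon$.

For each position $(f,P)$ won by Eve and each $t\in P$, relate $t$ to $(f,P)$ and $t^?$ to $(f,P,0)$. Relate every state of $A$ to $\top$. This is a simulation, and it respects marking because $(\mathit{lose},P)$ is won by Eve only for empty $P$. Thus $A\subseteq S_0\subseteq S$, and $A\|S\sim A$.

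Next, relate states of $C\|S^\varepsilon$ and $C\|B$ by

$$(*,(f,P))\leftrightarrow(*,f),\qquad(h,(f,P,j))\leftrightarrow(h,(f,z_{f,P}(h)+j)),\qquad(x,\top)\leftrightarrow(x,\top).$$

For each $h$, the map $j\mapsto z_{f,P}(h)+j$ is a bijection of $\mathbb Z_d$, so this relation is a simulation in both directions. Giving its pairs degree $\varepsilon$ shows $(\varepsilon C)\|S\sim\varepsilon(C\|B)$. Therefore $G\|S=A\|S+(\varepsilon C)\|S\sim R$.

2) Suppose $e_{k+1}(S)<1$. Then every string reaches at most $k$ states of the cut $S^1$. Taking cuts gives $A\subseteq S^1$ and

$$C\|S^1\subseteq G^\varepsilon\|S^\varepsilon\subseteq A+C\|B.$$

Since also $C\|S^1\subseteq C$, we get $C\|S^1\subseteq C\|A+C\|B\subseteq B$.

We derive a winning strategy for Eve. At a position $(f,P)$, she maintains states $y_t$ of $S^1$ for $t\in P$, all reached by one string, such that

$$t\preceq y_t,\qquad(*,y_t)\preceq f.\tag{7}$$

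Such states exist initially. Outside query phases, a transition $t\xrightarrow{\sigma}t'$ is matched by a successor of $y_t$, which she takes as $y_{t'}$. Condition (7) persists because $f\sigma$ is the only $\sigma$-successor of $f$ in $B$.

At a query phase, she chooses for each $t$ a ?-successor $y$ of $y_t$ with $t^?\preceq y$, and groups the tokens according to $y$. There are at most $k$ groups. By (7), for each such $y$ and each $h$ there is an $a$ with $(h,y)\preceq(f,a)$. She uses this $a$ as the group's answer to $h$. If Adam chooses this group and question, the event is $\sigma=(h,a)$. Each $\sigma$-successor of $t^?$ is simulated by a $\sigma$-successor $y'$ of $y$, and $(*,y')\preceq f\sigma$. So (7) persists again.

Tokens and $*$ are marked, so (7) forces $f$ to be marked whenever $P\ne\emptyset$. Eve therefore wins, which is a contradiction. ∎

### B. Hardness of Approximation

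We now need a query system in which dividing the tokens does not help Eve. Adam will announce counter values, and tokens will check them modulo primes, as in Freivalds' fingerprinting [18]. A false announcement leaves few tokens, which Eve can eliminate. A true one leaves so many that she cannot eliminate them even with $k$ parts.

Given a countdown game, choose integers $k,r\ge1$ and $d\ge2$ with $d^r>m$, and put

$$N=3dk^3(4dk)^r.$$

Let $p_1<\dots<p_N$ be the first $N$ primes. The questions are the hash functions [19]

$$h_{\xi,\zeta}(i)=((\xi i+\zeta)\bmod p_N)\bmod d,\qquad \xi,\zeta\in\mathbb Z_{p_N}.$$

**Lemma 3.** *If $P\subseteq\{1,\dots,N\}$ and $|P|>8d^2$, then some question takes every value in $\mathbb Z_d$ on at least $|P|/(4d)$ elements of $P$.*

*Proof.* Choose $\xi,\zeta$ uniformly. Since $p_N>N>d$, the values $h(i)$ are pairwise independent, and each equals a given $b$ with probability at least $1/(2d)$. The number of $i\in P$ with $h(i)=b$ has mean $\mu\ge|P|/(2d)$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu<1/d$. A union bound over $b$ completes the proof. ∎

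The query system proceeds in rounds. At the start of a round, the phase records a vertex $v$. Besides its phase, a token stores an *old index* $i\le N$ and a residue modulo $p_i$. Initially $v=v_0$, and for each $i$ there is one token, with residue $c_0$.

1. *Announcement.* Adam plays a label $\delta$ of an edge leaving $v$, followed by $m$ bits that spell a number $c'$. The phase records $v$, $\delta$, the number of bits read, and whether all were zero. On $\delta$, each token splits into $N$ tokens, one for each *new index* $j\le N$. These compute $c'$ modulo $p_i$ and $p_j$ as the bits arrive. A token has a transition on the last bit only if its stored residue equals $c'+\delta$ modulo $p_i$.
2. *First query.* The answer 0 is a *challenge*: tokens retain only their old index, and step 4 follows. Any other answer is an *acceptance*: tokens retain only $j$ and $c'\bmod p_j$. After an acceptance, the next phase is *lose* if $c'=0$, and step 3 follows otherwise.
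3. *Second query.* The answer, zero or nonzero, selects one of the two successors of $v$ under $\delta$. A new round begins there, with $j$ as the old index.
4. *Challenge.* There are $r$ further queries, followed by *lose*. At each of them, the token with index $i$ has a transition on $(h,b)$ exactly when $h(i)=b$, and it keeps its index.

There are at most $N^2p_N^3$ tokens per phase, and $p_N=O(N\log N)$. Hence (6) can be constructed in time polynomial in $N$, the size of the game and the length of $\varepsilon$.

**Lemma 4.** *This query system satisfies $C\|A\subseteq B$. If Player 2 wins the countdown game, Eve wins the 1-game. If Player 1 wins it, Adam wins the $k$-game.*

*Proof.* For the simulation, $B$ follows the phase of the token and moves to $(f,0)$ at the first "?". The next event either takes $B$ to $\top$ or starts a challenge, with some token $i$. In the latter case, when $C$ next moves to $h$, let $B$ choose the answer $h(i)+1$. The only event then possible in $C\|A$ is $(h,h(i))$, which takes $B$ to $\top$. All states visited by $B$ are marked.

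Suppose Player 2 wins. Eve maintains that each round starts at a configuration $(v,c)$ won by Player 2, with all residues equal to those of $c$. If $c'+\delta=c$, the move is legal, and so $c'>0$. She accepts and selects a winning successor, using constant answer maps. Otherwise

$$0<|c'+\delta-c|<2^{m+1}.$$

This number has at most $m$ prime divisors, so at most $m$ old indices survive. She challenges, and answers each question $h$ with a least frequent value of $h$ on the current tokens. At most $m/d^r<1$ tokens reach *lose*.

Suppose Player 1 wins. Adam announces winning moves truthfully and always chooses a largest part. In steps 2 and 3 his questions are arbitrary. He maintains that each round starts with a set $I$ of at least $N/k^2$ old indices, all with correct residues.

After his announcement, there is one token for each pair in $I\times\{1,\dots,N\}$. The largest part contains at least $|I|N/k$ pairs. It therefore contains at least $N/k^3$ distinct old indices and at least $N/k$ distinct new indices. If its answer is an acceptance, then either $c'=0$ and Adam wins, or step 3 leaves at least $N/k^2$ indices for the next round. Since the counter decreases, he wins if he is never challenged.

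A challenge starts with at least $N/k^3=3d(4dk)^r$ tokens. If $\ell\ge1$ queries remain and there are at least $3d(4dk)^\ell$ tokens, the largest part has at least $12d^2$ elements. Adam asks the question given by Lemma 3. Whatever the answer, at least $3d(4dk)^{\ell-1}$ tokens survive. Thus some token reaches *lose*. ∎

We say that it is EXPTIME-hard to *distinguish* two kinds of instances if a polynomial-time map sends the positive inputs of an EXPTIME-complete problem to the first kind and the negative inputs to the second.

**Theorem 3.** *The following hold even for solvable instances with $u=0$.*

1. *For every fixed rational $\varepsilon\in(0,1]$ and integer $k\ge3$, it is EXPTIME-hard to distinguish instances that have a solution with $e(S)\le(1,\varepsilon,\varepsilon,0,\dots)$ from instances in which every solution reaches a fuzzy state with more than $k$ entries equal to 1.*
2. *There is a constant $\kappa>0$ such that, for every fixed rational $\eta\in(0,1)$, it is EXPTIME-hard to distinguish instances that have a solution with $U(S)\le\eta$ from instances in which every solution reaches a fuzzy state with more than $n^\kappa$ entries equal to 1. In the latter case every solution has $U(S)>\kappa\log_2n$.*

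*Proof.* For part 1, take $d=2$ and $r=\lceil\log_2(m+1)\rceil$. Then $N=6k^3(8k)^r$ is polynomial in $m$, and Lemmas 2 and 4 apply.

For part 2, let $k\ge2$ be the length of the encoding of the game. Take $d=m+1$, $r=1$ and $\varepsilon=\eta/d$. Then $N=12d^2k^4$, so the reduction is polynomial and $n\le k^{1/\kappa}$ for an absolute constant $\kappa>0$. If Player 2 wins, some solution has $U\le\varepsilon\log_2(d+1)\le\eta$. Otherwise every solution has $e_{k+1}=1$, and hence $U\ge\log_2(k+1)>\kappa\log_2n$. ∎

**Remark 3.** On solvable instances, $R^+$ always achieves $U\le\log_2(n+1)$. The gap in part 2 is therefore optimal up to the constant $\kappa$.

In [6], the range problem $R_1\subseteq G\|S\subseteq R_2$ is solved in the same way as the target problem $G\|S\sim R$. For deterministic supervisors, the two problems differ in complexity.

**Corollary 1.** *The existence of a deterministic supervisor for the range problem is EXPTIME-hard, even for crisp automata and $u=0$.*

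*Proof.* Use the instances of Theorem 3(1) with $\varepsilon=1$ and $k=3$, and put $R_1=A$, $R_2=R$. If Player 2 wins, the automaton $S_0$ from Lemma 2 satisfies $A\subseteq G\|S_0\subseteq R$. Otherwise Lemma 2(2) excludes deterministic supervisors. ∎

### C. Classification of All Bounds

Theorem 3 uses three nonzero entries, so the case of two needs a separate construction.

**Proposition 2.** *For crisp instances with $u=0$, it is EXPTIME-hard to decide whether there is a crisp solution of width at most 2.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *Let $\theta$ be a fixed bound. If $\theta=(1,0,0,\dots)$ or $\theta=(1,1,1,\dots)$, then $\mathrm{Control}(\theta)$ is decidable in polynomial time. Otherwise it is EXPTIME-complete, even for $u=0$.*

*Proof.* The first polynomial case is Theorem 1. The second follows from Proposition 1(3) and the polynomial test for $\subseteq$. Theorem 2 gives membership in EXPTIME. For hardness there are two cases.

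1. Suppose $\theta_2>\theta_3$. Replace a crisp instance $G,R$ of Proposition 2 by $\theta_2G,\theta_2R$. A crisp solution $S$ of width at most 2 gives the solution $\theta_2S$, whose envelope is at most $\theta$. Conversely, if a solution of the new instance has $e_3\le\theta_3<\theta_2$, then its $\theta_2$-cut is a crisp solution of the original instance of width at most 2.
2. Otherwise $\theta_2=\theta_3>0$, and $\theta_{k+1}<1$ for some $k\ge3$. Apply Theorem 3(1) with $\varepsilon=\theta_2$. Instances of the first kind have a solution respecting $\theta$, and those of the second kind have none. ∎

**Example 2.** Suppose we require that at most one crisp state of the supervisor have degree above a fixed rational tolerance $\varepsilon$ at any time. This is the bound $(1,\varepsilon,\varepsilon,\dots)$. The problem is polynomial for $\varepsilon=0$ and $\varepsilon=1$, and EXPTIME-complete for every $\varepsilon$ in between.

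## V. Conclusion

We have studied how concentrated the state of a supervisor can be in the simulation-equivalence control of max-min FDESs. The existence of a deterministic supervisor can be tested in polynomial time, as can that of an unrestricted one. Every fixed bound strictly between these two gives an EXPTIME-complete problem. A supervisor of least nonspecificity can be constructed in exponential time, but no polynomial algorithm distinguishes a nearly deterministic optimum from one of logarithmic nonspecificity.

Two questions remain open. We have not determined whether $\kappa$ in Theorem 3 can be taken arbitrarily close to 1. Also, the event sets in our reductions grow with the input, and the classification for a fixed event set deserves separate study.

## Appendix A: Proof of Lemma 1

Rounding down to $D$ preserves solutions and does not increase the envelope, so assume that $S$ is $D$-valued. Let $\lambda_1>\dots>\lambda_r$ be the positive elements of $D$. Put $b_0=0$ and $b_i=w_{\lambda_i}(S)$. If $b_i\le b_{i-1}+n+1$ for all $i$, then $S$ has width at most $K$. Otherwise take the first $i$ for which this fails, and put $\rho=\lambda_i$. We replace the behavior of $S$ at degrees at most $\rho$ by a copy of $T$.

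Let $\phi$ be a $D$-valued simulation for $T\subseteq S$. We may take $\phi(q^+,y)=1$ for all $y$, because $S$ is compatible and $q^+$ is unmarked. Define $S'$ on the disjoint union of $Y$ and $Q^+$ as follows.

- On $Y$, keep $S$, but replace initial and transition degrees at most $\rho$ by 0.
- On $Q^+$, keep $T$, but use initial degrees $\rho\wedge t_0(p)$.
- There are no transitions from $Q^+$ to $Y$. For $y\in Y$ and $p\in Q^+$, put
$$\sigma_{S'}(y,p)=\rho\wedge\max_{y'}\big(\sigma_S(y,y')\wedge\phi(p,y')\big).$$

We verify that $S'$ is a solution.

1. $S'$ is compatible. At $y\in Y$, an entry at least $u(\sigma)$ is retained if $u(\sigma)>\rho$. Otherwise $\sigma_{S'}(y,q^+)\ge u(\sigma)$. The rows at $Q^+$ are those of $T$.
2. $S'\subseteq S$, by the relation equal to the identity on $Y\times Y$ and to $\phi$ on $Q^+\times Y$. Hence $G\|S'\subseteq R$.
3. $T\subseteq S'$, by the relation equal to $\phi$ on $Q^+\times Y$ and to $\rho$ times the identity on $Q^+\times Q^+$. To check (1c) at $(p,y)$, put $\mu=\phi(p,y)\wedge\sigma_T(p,p')$, and choose $y'$ with $\mu\le\sigma_S(y,y')\wedge\phi(p',y')$. If $\mu>\rho$, the transition to $y'$ is retained. If $\mu\le\rho$, the transition to $p'$ serves instead. The same two cases give (1a), and the remaining conditions are immediate.

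After any string, the $Y$-part of the fuzzy state of $S'$ is that of $S$ with all entries at most $\rho$ set to 0. Its $Q^+$-part has entries at most $\rho$. Hence $w_\lambda(S')=w_\lambda(S)$ for $\lambda>\rho$, and the width of $S'$ is at most $b_{i-1}+n+1$. This number is at most $i(n+1)\le K$ and is less than $b_i$. So $w_\lambda(S')\le w_\lambda(S)$ also for $\lambda\le\rho$, which gives $e(S')\le e(S)$. ∎

## Appendix B: Proof of Proposition 2

*1) A Boolean form of the countdown game.* Encode labels, configurations and an extra configuration *done* by bit strings. Define a predicate $\mathrm{Ok}(\omega,\delta,\omega')$ as follows. If $\delta$ is a legal move at $\omega$, then $\omega'$ must be a resulting configuration with positive counter. Otherwise $\omega'$ must be *done*.

This predicate has a polynomial-size circuit, and thus a 3-CNF description with auxiliary variables. Introduce a variable $\tau$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the triples $(\ell_1,\ell_2,\nu)$ and $(\neg\nu,\ell_3,\neg\tau)$, where $\nu$ is fresh. Call a valuation *valid* if $\tau$ is true and no triple has three equal values. The valid valuations then project exactly onto the solutions of $\mathrm{Ok}$.

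For each label there are two *commands*. Both set the $\delta$-variables to that label. The command *restart* sets $\omega$ to the initial configuration, and *continue* sets $\omega$ to the previous $\omega'$. Thus a command $a$ is described by a partial map $\mathrm{src}_a$ on literals that commutes with negation and fixes $\tau$, with constants copied from $\tau$ or $\neg\tau$. A valuation $z'$ *follows* $z$ by $a$ if $z'(\ell)=z(\mathrm{src}_a\ell)$ wherever $\mathrm{src}_a$ is defined.

A nonempty set $Z$ of valid valuations is *closed* if every member is followed, for every command, by some member. Such a set exists if and only if Player 2 wins. Indeed, if she wins, take the valid valuations whose $\omega'$ is *done* or is won by her. Conversely, given $Z$, she answers the first move through *restart* and later moves through *continue*. The counter then stays positive.

*2) The instance.* The events are the literals $\ell$, the commands $a$, the triples $g=(g_1,g_2,g_3)$, and three events $\alpha,\beta,\gamma$. All states are marked. Write $\langle s_1,s_2\rangle$ for a tree whose root has two separate paths labeled by the strings $s_1,s_2$, and $\langle s\rangle$ for a single path. Write $g\langle\alpha,\beta\rangle$ for a root with a $g$-transition to $\langle\alpha,\beta\rangle$. For all $\ell,a,g$, we use the following trees.

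| Row | Forbidden tree | Permitted trees |
|---|---|---|
| 1 | $\langle\ell,\neg\ell\rangle$ | $\langle\ell\rangle,\ \langle\neg\ell\rangle$ |
| 2 | $\langle\neg\tau,a\tau\rangle$ | $\langle\neg\tau,a\rangle,\ \langle a\tau\rangle$ |
| 3 | $\langle g_1,g\gamma\rangle$ | $\langle g_1,g\rangle,\ \langle g\gamma\rangle$ |
| 4 | $g\langle\alpha,\beta\rangle$ | $\langle g\alpha,g\beta\rangle$ |

The specification $R$ contains the permitted trees and a state $[\ell]$ for each literal, with these further transitions:

- an $\ell$-transition from $[\ell]$ to a state without transitions;
- $[\mathrm{src}_a\ell]\xrightarrow{a}[\ell]$ if $\mathrm{src}_a\ell$ is defined, and $[\tau]\xrightarrow{a}[\ell]$ otherwise;
- an $a$-transition from $[\tau]$ to every permitted root, for every command $a$;
- $[g_2]\xrightarrow{g}\langle\alpha\rangle$ and $[g_3]\xrightarrow{g}\langle\beta\rangle$.

All states $[\ell]$ and all permitted roots are initial. By induction, they are all reached by every string of commands.

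The automaton $E$ consists of the forbidden trees and a state $*$. Every command leads from $*$ to $*$ and to every forbidden root. These roots and $*$ are initial. Put $G=R+E$ and $u=0$. Then $S$ is a solution if and only if $R\subseteq S$ and $E\|S\subseteq R$.

No state of $R$ simulates a forbidden tree. For row 1, no state enables two literals. For row 2, only $[\tau]$ and the root of $\langle a\tau\rangle$ can perform $a\tau$, and neither enables $\neg\tau$. For row 3, only the root of $\langle g\gamma\rangle$ can perform $g\gamma$, and it enables no literal. For row 4, no state enables both $\alpha$ and $\beta$.

*3) From a solution to a closed set.* Let $S$ be a crisp solution of width at most 2, and let $Y_s$ be the set of states reached by a string $s$ of commands. Every $[\ell]$ and every permitted root is simulated by a state in $Y_s$. No $y\in Y_s$ simulates a forbidden tree. Otherwise the pair of its root and $y$ would be a reachable state of $E\|S$ simulating that tree, and so some state of $R$ would simulate it too.

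By row 1, $Y_s$ has exactly two states, and each literal $\ell$ is enabled at exactly one of them. That state simulates $[\ell]$. Define the valuation $z_s$ by making $\ell$ true exactly when $\ell$ and $\tau$ are enabled at the same state.

Suppose $z_s(\mathrm{src}_a\ell)=0$. The state of $Y_s$ enabling $\neg\tau$ then has an $a$-successor simulating $[\ell]$. By row 2, this successor does not enable $\tau$, so $z_{sa}(\ell)=0$. Applying this also to $\neg\ell$ shows that $z_{sa}$ follows $z_s$ by $a$.

Suppose one state $y\in Y_s$ enabled all of $g_1,g_2,g_3$. It would have a $g$-successor enabling $\alpha$ and one enabling $\beta$. These are distinct by row 4, and neither enables $\gamma$ by row 3. But some state reached by $sg$ enables $\gamma$, because $\langle g\gamma\rangle$ is permitted. This gives three states, contradicting the width. Hence each $z_s$ is valid, and these valuations form a closed set.

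*4) From a closed set to a solution.* Let $Z$ be closed, and choose $z^a\in Z$ following $z$ by $a$. The supervisor has states $(z,b)$ for $z\in Z$ and $b\in\{0,1\}$. Both states of one fixed $z$ are initial, and all states are marked. The transitions are as follows.

- If $z(\ell)=b$, then $(z,b)$ has an $\ell$-transition to a state without transitions.
- $(z,b)\xrightarrow{a}(z^a,b')$ for all $b'\le b$.
- For a triple $g$, put $(\xi,\xi')=(\alpha,\beta)$ if $z(g_2)=z(g_1)$, and $(\xi,\xi')=(\beta,\alpha)$ otherwise. Both states $(z,b)$ have a $g$-transition to the same copy of $\langle\xi\rangle$. The one with $b\ne z(g_1)$ also has a $g$-transition to $\langle\xi',\gamma\rangle$.

This supervisor has width 2.

For each $z$, every permitted tree is simulated by $(z,0)$ or $(z,1)$. For $\langle\ell\rangle$ take $b=z(\ell)$. For the two trees of row 2 take $b=0$ and $b=1$, respectively. For $\langle g_1,g\rangle$ take $b=z(g_1)$, and for $\langle g\gamma\rangle$ and $\langle g\alpha,g\beta\rangle$ take the other value.

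Next, $[\ell]\preceq(z,z(\ell))$. The $\ell$-transition is matched by definition. Command transitions are matched because $z^a$ follows $z$ and $(z,1)$ reaches both states of $z^a$. For a triple $g$, the state with $b\ne z(g_1)$ can perform both $g\alpha$ and $g\beta$. If $z(g_2)=z(g_1)$, the other state can perform $g\alpha$. If $z(g_3)=z(g_1)$, validity gives $z(g_2)\ne z(g_1)$, so that state can perform $g\beta$. Thus $R\subseteq S$.

Finally, the composition of a forbidden tree with any $(z,b)$ is simulated by a permitted tree of the same row. The reasons, row by row, are these:

1. $(z,b)$ enables only one of $\ell$ and $\neg\ell$.
2. If it enables $\neg\tau$, it cannot perform $a\tau$.
3. If it enables $g_1$, it cannot perform $g\gamma$.
4. No successor enables both $\alpha$ and $\beta$.

It follows that $(*,(z,b))\preceq[\tau]$ and that $E\|S\subseteq R$. Hence a crisp solution of width at most 2 exists if and only if Player 2 wins, and the instance is constructed in polynomial time. ∎
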